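\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[sort]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\Loss}{\mathcal L}
\newcommand{\Exc}{\mathcal E}
\newcommand{\Risk}{\mathfrak R}
\newcommand{\Pall}{\mathcal P_{\mathrm{all}}}
\newcommand{\Plin}{\mathcal P_{\mathrm{lin}}}
\newcommand{\Pcat}{\mathcal P_{\mathrm{cat}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{How Many Surrogates Can Many Weak Experiments Support?\\ A Dimension Threshold and a Cubic Law for the Cross-Fold Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent\textbf{Summary}\quad
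A surrogate index that is robust to confounding can be learned from $K$ experiments of fixed size $n$ by minimizing a cross-fold risk. Bibaut, Kallus, Ejdemyr and Zhao proved consistency over bounded classes of entropy $o(N)$, where $N=Kn$. We determine how far this can be improved. As a condition on entropy alone, it cannot be. For unrestricted bounded functions of a $d$-valued surrogate it reads $d=o(N)$, and every bounded estimator needs it. Yet if each experiment gives each value probability at most $2/d$, an unbounded estimator can be consistent exactly when $d\le N^{1+o(1)}$. At $d=N^{1+\delta}$ the minimax excess risk is asymptotically of order $\min(1,\delta^3)$. We derive this from matching finite-sample bounds for linear indices in $d$ surrogates, compared with the best index of bounded norm. These bounds assume bounded noise covariance and a known bound $\lambda\le K$ on the signal-to-noise ratio of each experiment. They cover all $d\ge K\lambda^2$ and account for the size of the experiment in which the index is used. The upper bound iterates cross-fold moments and does not need a bridge function to exist. The lower bound holds already in the Gaussian linear structural model.
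\end{abstract}

\section{Long-Term Causal Inference with Rich Surrogates}

A surrogate index is a function of short-term measurements whose average stands in for a long-term outcome \citep{athey2019}. When the measurements and the outcome are confounded, regression gives the wrong index. Past experiments can serve as instruments instead \citep{peysakhovich2018}, provided that the measurements capture, directly or through proxies, every channel by which treatments act. This gives the analyst a reason to record as much as possible. Historical experiments are typically weak, however, so each one says little about the index. We ask how rich the surrogates can be before learning becomes impossible.

\subsection{The Entropy Condition}

\citet{bibaut2023} consider $K$ cells of $n$ units each, with cell assignment $A$, surrogates $S$ and outcome $Y$. They seek a \emph{bridge function}, that is, a solution $h$ of $E[Y-h(S)\mid A]=0$. Extending the jackknife IV estimator (JIVE) of \citet{angrist1999}, they minimize a cross-fold estimate of a risk $R(h)$. Up to a term that does not depend on $h$, $2R(h)$ equals
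\begin{equation}\label{eq:loss}
\Loss(h)=\frac1K\sum_{a=1}^K\big(E[Y-h(S)\mid A=a]\big)^2 .
\end{equation}
Their Theorem 2 states that, for fixed $n$, the excess risk over a bounded class vanishes if the entropy of the class is $o(N)$, where $N=Kn$. \citet{bibaut2024} and \citet{vanderlaan2025} go on to give rates and inference for estimators of this kind. For a single linear surrogate, \citet{mikusheva2022} show that the concentration parameter must grow faster than $\sqrt K$. In high dimensions, \citet{schur2026} study sparse effects with unpaired data, and \citet{lal2026} study ridge regression and partial least squares when many proxies measure a few unconfounded latent surrogates. We assume neither sparsity nor a fixed number of latent factors.

\subsection{Learning an Index without Learning the Bridge}

The loss \eqref{eq:loss} depends on $h$ only through its cell means. An estimate can therefore be very far from every bridge function and still be an accurate index, as long as its errors average out in each cell. We show that this moves the consistency threshold, and we find the minimax risk beyond the threshold up to universal constants. For a categorical surrogate, the estimator remains consistent even when only a vanishing fraction of the values has ever been observed.

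The closest precedent is \citet{kong2018}. They show that the residual variance of a linear regression, a single number, can be estimated from fewer observations than dimensions. They do so with unbiased estimates of degree-$k$ polynomials in the covariance matrix, with approximation error $k^{-2}$, and they prove corresponding lower bounds. We borrow the polynomial idea. Here it yields the predictor itself, and the optimal error is $k^{-3}$, which we attain by fitting the polynomial to the data.

The other tools also have earlier sources. The search space is a noisy version of the Krylov space of partial least squares \citep{helland1988}. Removing outlying eigenvalues from a residual polynomial is classical \citep{axelsson1986}, and cube-root iteration counts under a trace bound are known in optimization \citep{liu2023}. Our lower bound builds experiments out of the worst-case quadratic of \citet{nesterov2004}. It then uses information percolation \citep{polyanskiy2020,abbe2020} to show that this quadratic obstructs all estimators, whatever their running time. To our knowledge, the resulting threshold and rate are new.

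\section{Limits on the Number of Surrogates}

\subsection{Weak experiments and excess risk}

We observe $N=Kn$ independent units, with $n\ge2$. Those in cell $a$ are identically distributed copies of $(S,Y)\in\mathbb R^d\times\mathbb R$ with means $(\pi_a,y_a)$. The vector $S$ may be any set of features of the short-term measurements. We consider indices $S^\top b$, for which
\[
\Loss(b)=\frac1K\sum_{a=1}^K(y_a-\pi_a^\top b)^2,\qquad
\Exc(b)=\Loss(b)-\min_{\|\beta\|\le2}\Loss(\beta).
\]
Vector norms are Euclidean and logarithms are natural. Our first assumption fixes the scale of the noise. It allows arbitrary dependence between $S$ and $Y$ within a cell.

\begin{assumption}[Bounded noise]\label{asm:noise}
For every $a$, $\Cov(S\mid A=a)\preceq I_d$ and $\Var(Y\mid A=a)\le1$.
\end{assumption}

\begin{assumption}[Weak experiments]\label{asm:weak}
For a known $\kappa>0$ and every $a$, $\|\pi_a\|^2\le\kappa$ and $y_a^2\le\kappa$.
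\end{assumption}

The zero index has loss at most $\kappa$, so the goal is an excess risk that is small relative to $\kappa$. Let $\Pall$ be the set of laws satisfying both assumptions. Our lower bounds use two submodels, in both of which a bridge exists and $\Exc=\Loss$.

\begin{definition}[Gaussian linear model]
In $\Plin$, $(S,Y)\mid A=a\sim\mathcal N((\pi_a,\pi_a^\top\beta),I_{d+1})$, with $\|\pi_a\|^2\le\kappa$ and $\|\beta\|=1$.
\end{definition}

This is an instance of the linear structural model of \citet{bibaut2023}. Indeed, with the confounder $U=\beta^\top(S-\pi_A)$, we have $S=\pi_A+\beta U+\eta$ and $Y=S^\top\beta-U+\epsilon$, where $U,\eta,\epsilon$ are independent and Gaussian.

\begin{definition}[Categorical model]
In $\Pcat$, the short-term measurement is $X\in[d]$, with $\Pr[X=x\mid A=a]\le2/d$ for all $x,a$. Moreover $|Y|\le1$, and there is a bridge $h:[d]\to[-1,1]$. We set $S=\sqrt{d/2}\,e_X$, where $e_1,\dots,e_d$ is the standard basis, and $\kappa=1$.
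\end{definition}

Here $E[SS^\top\mid A]\preceq I_d$, so both assumptions hold. Every function of $X$ is of the form $S^\top b$, and functions bounded by one have $\|b\|^2\le2$. Lower bounds in $\Pcat$ therefore apply to all indices. For fixed $n$, the entropy condition for the class $[-1,1]^d$ is $d=o(N)$.

A large $\|b\|$ makes an index noisy to use. To account for this, we define for $M\in[1,\infty]$
\[
\Risk_M(\mathcal P)=\inf_{\widehat b}\ \sup_{P\in\mathcal P}\ E_P\Big[\Exc(\widehat b)+\frac{\|\widehat b\|^2}{M}\Big],
\]
where the infimum is over all possibly randomized functions of the historical data. In $\Plin$, the bracket is the mean squared error of predicting the long-term mean from $M$ fresh short-term observations, under a treatment drawn uniformly from the historical cells. For $M=\infty$ it is the excess risk.

The results are stated in terms of
\[
\lambda=n\kappa,\qquad \bar\lambda=\max(1,\lambda),\qquad d_0=K\lambda^2,\qquad N_0=d_0/\bar\lambda,\qquad \rho=d/d_0,\qquad\bar\rho=\max(1,\rho).
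\]
The number $\lambda$ is the signal-to-noise ratio allowed in one cell. Then $d_0$ is the squared concentration parameter divided by $K$, and $N_0$ is an effective sample size. In $\Pcat$, $d_0=Nn$ and $N_0=N$.

\begin{assumption}[Many experiments]\label{asm:many}
It holds that $d\ge2$, $\lambda\le K$ and $K\ge K_1$, where $K_1$ is a universal constant fixed in appendix \ref{app:rate}.
\end{assumption}

\subsection{The minimax rate}

\begin{theorem}[Cubic law]\label{thm:rate}
Suppose that assumption \ref{asm:many} holds and that $d\ge d_0$. Let $D=\max\{16,\min(d_0,M\kappa)/\bar\lambda\}$. For each $\mathcal P\in\{\Pall,\Plin,\Pcat\}$,
\[
\Risk_M(\mathcal P)\ \asymp\ \kappa\,\min\bigg\{1,\ \Big(\frac{\log\rho+\log\log D}{\log D}\Big)^{3}\bigg\},
\]
with universal constants. For $d<d_0$, the upper bound holds with $\rho$ replaced by $1$.
\end{theorem}

For example, take $\Pcat$ with $n$ fixed and $M=\infty$. At $d=CN$ with $C\ge n$ fixed, the entropy condition fails, but the minimax risk vanishes at the rate $(\log\log N/\log N)^3$. At $d=N^{1+\delta}$ with $\delta>0$ fixed, it is of order $\min(1,\delta^3)$ for large $N$. The dependence on $M$ shows the price of working in this range: the risk can be small relative to $\kappa$ only if $M\kappa/\bar\lambda$ exceeds a high power of $\rho$.

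\begin{corollary}[Dimension threshold]\label{cor:threshold}
Along any sequence satisfying assumption \ref{asm:many}, and for each of the three models, $\Risk_\infty(\mathcal P)/\kappa\to0$ if and only if
\[
d_0\to\infty\qquad\text{and}\qquad d\le d_0^{\,1+o(1)}.
\]
\end{corollary}

The first condition is the usual $\sqrt K$ requirement on the concentration parameter, which also appears in Theorem 3 of \citet{bibaut2023}. The second says how many surrogates experiments of that strength can support.

\subsection{Two senses in which the entropy condition is sharp}

The gain in corollary \ref{cor:threshold} is out of reach of estimators that stay in a bounded class.

\begin{theorem}[Bounded estimators]\label{thm:bounded}
Suppose that assumption \ref{asm:many} holds. Let $1\le V\le K^3$ and $\mathcal P\in\{\Plin,\Pcat\}$. If $\sup_{P\in\mathcal P}E_P\|\widehat b\|^2\le V$, then, for a universal $c>0$,
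\[
\sup_{P\in\mathcal P}E_P\,\Exc(\widehat b)\ \ge\ c\,\kappa\min\Big\{1,\frac{d}{VN_0}\Big\}.
\]
\end{theorem}

That is, in $\Pcat$ any minimizer over a uniformly bounded class, penalized or not, needs $d=o(Kn)$. For $n\le K$, the true threshold is $(Kn^2)^{1+o(1)}$.

The gain also depends on the linear structure of the class. It does not follow from an entropy bound.

\begin{theorem}[General classes]\label{thm:entropy}
Fix $n\ge2$ and $c>0$. There is $c'>0$ such that, for all large $K$ and $d=N^3$, some class $\mathcal H\subset[-1,1]^d$ with $\log|\mathcal H|\le cN$ has the following property. Every estimator $\widehat h:[d]\to\mathbb R$ has $E_P\Loss(\widehat h)\ge c'$ under some $P\in\Pcat$ with a bridge in $\mathcal H$.
\end{theorem}

Our results concern indices learned from the historical data and evaluated by \eqref{eq:loss}. They do not address extrapolation to arbitrary treatments, or procedures that refit the index on the new experiment. We do not determine the exact rate for $d<d_0$, and we have not optimized constants.

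\section{Iterated Cross-Fold Moments}\label{sec:estimator}

Fix an even integer $k\ge2$. In each cell, form two disjoint folds of $\lfloor n/2\rfloor$ units, with means $(\bar S_{a,v},\bar Y_{a,v})$ for $v=0,1$. Draw uniformly at random $k+1$ disjoint batches of cells $\mathcal A_1,\dots,\mathcal A_{k+1}$, each of size $K'=\lfloor K/(k+1)\rfloor$. The JIVE moments of batch $j$ are
\[
\widehat\Sigma_j=\frac1{\kappa K'}\sum_{a\in\mathcal A_j}\bar S_{a,0}\bar S_{a,1}^\top,\qquad
\widehat r_j=\frac1{\kappa K'}\sum_{a\in\mathcal A_j}\bar S_{a,0}\bar Y_{a,1}.
\]
We multiply these matrices instead of inverting them. Let $\widehat v_1=\widehat r_1$ and $\widehat v_j=\widehat\Sigma_j\widehat v_{j-1}$ for $2\le j\le k$. This gives $k$ constructed surrogates $S^\top\widehat v_j$, which we combine by minimizing the cross-fold risk on the last batch:
\begin{equation}\label{eq:estimator}
\widehat b_k\in\operatorname*{arg\,min}_{b\in\mathcal B}\ \big\{b^\top\widehat\Sigma_{k+1}b-2b^\top\widehat r_{k+1}\big\},\qquad
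\mathcal B=\Big\{\sum_{j=1}^k\alpha_j\widehat v_j:\ \|\alpha\|_1\le k^{3k}\Big\}.
\end{equation}
The estimator uses only fold means. The error in $\widehat v_j$ may have a very large norm, but it is small in every fixed direction. This is enough, because the loss weights directions by a matrix of trace at most $\kappa$.

\begin{theorem}[Oracle inequality]\label{thm:oracle}
Suppose that assumptions \ref{asm:noise} and \ref{asm:weak} hold, that $\lambda\le K$, and that $N_0\ge(48k)^2$. For a universal $C\ge1$,
\[
E\Loss(\widehat b_k)\le\min_{\beta\in\mathbb R^d}\Big\{\Loss(\beta)+\frac{20\kappa\|\beta\|^2}{k^3}\Big\}+\kappa\,\frac{(Ck^7\bar\rho)^k}{N_0^{1/4}},
\qquad E\|\widehat b_k\|^2\le\bar\lambda\,(Ck^7\bar\rho)^k.
\]
\end{theorem}

Each multiplication thus costs a factor of $\bar\rho$ times a power of $k$. We can afford of order $\log D/\log(\bar\rho\log D)$ of them, which gives the upper bound in theorem \ref{thm:rate}.

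\section{A Least Favorable Chain of Experiments}\label{sec:chain}

All our lower bounds start from one prior. Fix an integer $m\ge1$ with $2m\le d$, and $0<\gamma\le1/16$. Let $p=\lfloor d/(2m)\rfloor$, so that $d/4\le mp\le d/2$. Split $[mp]$ into blocks $B_1,\dots,B_m$ of size $p$, and let $g_s=(e_{2s-1}-e_{2s})/\sqrt2$. Draw independent uniform signs $\sigma_s$ for $s\in[mp]$ and $\xi_{aj}$ for $a\in[K]$, $j\in[m]$. With $\xi_{a,m+1}=0$, set
\begin{equation}\label{eq:prior}
\pi_a=\pi_\circ+\sqrt{\frac{\gamma\kappa}{mp}}\sum_{j=1}^m\frac{\xi_{aj}-\xi_{a,j+1}}2\sum_{s\in B_j}\sigma_sg_s,\qquad
\beta=\frac1{\sqrt{mp}}\sum_{s}\sigma_sg_s,\qquad
y_a=\frac{\sqrt{\gamma\kappa}}{2m}\,\xi_{a1}.
\end{equation}
The baseline $\pi_\circ$ is orthogonal to every $g_s$, so $\pi_a^\top\beta=y_a$ by telescoping.

For $\Plin$, take $\pi_\circ=0$. Then $\|\pi_a\|^2\le\kappa$ and $\|\beta\|=1$. For $\Pcat$, take $\pi_\circ=(1,\dots,1)/\sqrt{2d}$. For $s\in B_j$, the values $2s-1$ and $2s$ then have probabilities
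\[
\frac1d\Big(1\pm\vartheta\sigma_s\frac{\xi_{aj}-\xi_{a,j+1}}2\Big),\qquad \vartheta=\sqrt{\frac{\gamma d}{mp}}\le2\sqrt\gamma\le\frac12,
\]
and any remaining values have probability $1/d$. Let $Y\in\{-1,1\}$ have mean $y_a$ and be independent of $X$ within the cell. The bridge $h(x)=\sqrt{d/2}\,\beta_x$ satisfies $|h|\le\sqrt{d/(4mp)}\le1$.

For a candidate $b$, let $u_j=\sqrt{m/p}\sum_{s\in B_j}\sigma_sg_s^\top b$ measure its alignment with $\beta$ on block $j$, and let $u_0=1$. Summation by parts gives
\begin{equation}\label{eq:chain}
\pi_a^\top b-y_a=\pi_\circ^\top b+\frac{\sqrt{\gamma\kappa}}{2m}\sum_{j=1}^m\xi_{aj}(u_j-u_{j-1}).
\end{equation}
The outcome is informative about the signs in the first block. Using that block creates an error that only the second block can cancel, and so on down the chain. We show that information about the signs decays by a factor $m\rho$ at each step. For a long enough chain, no estimator can reliably make $u_m$ positive, and \eqref{eq:chain} then forces a loss of order $\gamma\kappa/m^3$.

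\appendix

\section{Proof of the oracle inequality (theorem \ref{thm:oracle})}

Throughout this appendix we divide $S$ and $Y$ by $\sqrt\kappa$. This divides $\Loss$ by $\kappa$ and leaves $b$ unchanged. Now $\|\pi_a\|\le1$ and $|y_a|\le1$. Since $\lfloor n/2\rfloor\ge n/3$, we also have $\Cov(\bar S_{a,v})\preceq\nu I_d$ and $\Var(\bar Y_{a,v})\le\nu$, where $\nu=3/\lambda$.

Let $\Sigma=K^{-1}\sum_a\pi_a\pi_a^\top$ and $r=K^{-1}\sum_a\pi_ay_a$, and let $\Sigma_j,r_j$ be the same averages over $\mathcal A_j$. These matrices are positive semidefinite with trace at most one, and these vectors have norm at most one. Write $v_j=\Sigma^{j-1}r$, $\|v\|_T^2=v^\top Tv$ and $\Lambda=k^{3k}$. The proof rests on two lemmas.

\begin{lemma}[Approximation]\label{lem:approx}
There is a nonrandom $\alpha\in\mathbb R^k$ with $\|\alpha\|_1\le\Lambda$ such that $b^*=\sum_j\alpha_jv_j$ satisfies $\Loss(b^*)\le\min_\beta\{\Loss(\beta)+20\|\beta\|^2/k^3\}$.
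\end{lemma}

\begin{proof}
Let $l=k/2$ and $q=k+1$. We use the standard identities
\[
\frac{\sin qt}{q\sin t}=\psi(\sin^2t),\quad\text{where } \psi(u)=\prod_{i=1}^l\Big(1-\frac u{\sin^2(i\pi/q)}\Big),
\qquad\text{and}\qquad
\frac{q^2}{\sin^2qt}=\sum_{i=0}^{q-1}\frac1{\sin^2(t-i\pi/q)}.
\]
For $0<t\le\pi/2$, keep only the terms $i=0$ and $i=\lceil qt/\pi\rceil$ in the last sum. The second is at least $q^2/\pi^2$. Multiplying by $\sin^2t$ gives $\psi(u)^2\le(1+q^2u/\pi^2)^{-1}$ on $[0,1]$.

Let $\Pi$ have rows $\pi_a^\top$, let $y=(y_a)_a$, and let $G=\Pi\Pi^\top/K$. As $\operatorname{tr}G\le1$, at most $l$ eigenvalues $z_i$ of $G$ exceed $1/l$. Define $\alpha$ by
\[
\phi(z)=\psi(lz)\prod_{i:\,z_i>1/l}(1-z/z_i)=1-\sum_{j=1}^k\alpha_jz^j.
\]
Since $\sin(\pi/q)\ge2/q$, every root of $\phi$ is at least $4/(lq^2)$. Hence $\|\alpha\|_1\le(1+lq^2/4)^k\le k^{3k}$.

The polynomial $\phi$ vanishes at the eigenvalues above $1/l$. At any other eigenvalue $z$, we have $\phi(z)^2\le\psi(lz)^2\le(1+k^3z/20)^{-1}$. Finally $\Pi v_j=G^jy$, so
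\[
\Loss(b^*)=\frac1K\|\phi(G)y\|^2\le\frac1Ky^\top\Big(I+\frac{k^3}{20}G\Big)^{-1}y=\min_\beta\Big\{\Loss(\beta)+\frac{20\|\beta\|^2}{k^3}\Big\},
\]
where the last equality is the formula for the optimal value of ridge regression.
\end{proof}

For the second lemma, let $\varepsilon=(1+\nu)^2/K'$, $\theta=\nu/(1+\nu)$, $\rho'=d\nu^2/K'$ and $\Gamma=2(3+\rho')^k$.

\begin{lemma}[Propagation of noise]\label{lem:noise}
Suppose that $\varepsilon\le1$. For all $i,j\le k$,
\begin{gather}
E\|\widehat v_j\|^2\le\Gamma/\theta,\qquad E\|\widehat v_j-v_j\|_\Sigma^2\le2\varepsilon\Gamma,\label{eq:noise1}\\
E|\widehat v_i^\top(\widehat\Sigma_{k+1}-\Sigma)\widehat v_j|\le8\Gamma\sqrt\varepsilon,\qquad
E|\widehat v_i^\top(\widehat r_{k+1}-r)|\le8\Gamma\sqrt\varepsilon.\label{eq:noise2}
\end{gather}
\end{lemma}

\begin{proof}
Write $E'$, $\Var'$ and $\Cov'$ for moments conditional on the batches. Cells are independent, and so are the two folds of a cell. The formula for the variance of a product of independent variables gives, for fixed $u,v$,
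\begin{align}
\Var'(u^\top\widehat\Sigma_jv)&\le\frac{\nu\|u\|^2\|v\|_{\Sigma_j}^2+\nu\|u\|_{\Sigma_j}^2\|v\|^2+\nu^2\|u\|^2\|v\|^2}{K'}\label{eq:var}\\
&\le\varepsilon\big(\|u\|_{\Sigma_j}^2+\theta\|u\|^2\big)\big(\|v\|_{\Sigma_j}^2+\theta\|v\|^2\big).\label{eq:var2}
\end{align}
The same bounds hold for $u^\top\widehat r_j$, with both norms of $v$ replaced by one.

Define
\[
c_j=\|\Cov'(\widehat v_j)\|_{\mathrm{op}},\qquad w_j=\|E'\widehat v_j\widehat v_j^\top\|_{\mathrm{op}},\qquad t_j=E'\|\widehat v_j\|^2,\qquad x_j=w_j+\theta t_j,
\]
with $c_0=0$ and $w_0=t_0=1$. Let $\bar v_j=E'\widehat v_j=\Sigma_j\cdots\Sigma_2r_1$, which has norm at most one. If $T$ is $\Sigma$ or one of the $\Sigma_i$, the trace bound gives
\begin{equation}\label{eq:trace}
E'\|\widehat v_j\|_T^2\le w_j,\qquad E'\|\widehat v_j-\bar v_j\|_T^2\le c_j.
\end{equation}
Given the batches, $\widehat\Sigma_j$ is independent of $\widehat v_{j-1}$ and has mean $\Sigma_j$. Apply \eqref{eq:var} conditionally on $\widehat v_{j-1}$. For a unit vector $u$, the expected conditional variance of $u^\top\widehat v_j$ is at most $(\nu w_{j-1}+\nu(1+\nu)t_{j-1})/K'\le\varepsilon x_{j-1}$. Therefore
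\[
c_j\le c_{j-1}+\varepsilon x_{j-1},\qquad w_j\le w_{j-1}+\varepsilon x_{j-1}.
\]
Next, sum \eqref{eq:var} over an orthonormal basis of vectors $u$, and use $\|\Sigma_jv\|\le\|v\|_{\Sigma_j}$. This gives
\[
t_j\le w_{j-1}+\frac{d\nu w_{j-1}+\nu t_{j-1}+d\nu^2t_{j-1}}{K'}.
\]
These recursions also hold for $j=1$, by the version of \eqref{eq:var} for $\widehat r_1$. Since $\theta\le\min(1,\nu)$ and $\nu/K'\le1$, the last one implies $\theta t_j\le(1+\rho')x_{j-1}$. Hence $x_j\le(3+\rho')x_{j-1}$, and $x_0\le2$. It follows that $x_j\le\Gamma$ and, by summing a geometric series, that $c_j\le\varepsilon\Gamma$. This proves the first bound in \eqref{eq:noise1}.

Each batch is a simple random sample of cells, so $E\|\Sigma_j-\Sigma\|_F^2$ and $E\|r_j-r\|^2$ are at most $1/K'\le\varepsilon$. Telescoping gives $E\|\bar v_j-v_j\|^2\le k^2\varepsilon$. By \eqref{eq:trace} and the conditional bias-variance decomposition, $E\|\widehat v_j-v_j\|_\Sigma^2\le\varepsilon\Gamma+k^2\varepsilon\le2\varepsilon\Gamma$.

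For \eqref{eq:noise2}, condition on the batches and on the data in the first $k$ of them. By \eqref{eq:var2}, \eqref{eq:trace} and Cauchy--Schwarz, $E|\widehat v_i^\top(\widehat\Sigma_{k+1}-\Sigma_{k+1})\widehat v_j|\le\Gamma\sqrt\varepsilon$. For each $T\in\{\Sigma,\Sigma_{k+1}\}$, \eqref{eq:trace} gives
\[
E|\widehat v_i^\top T\widehat v_j-\bar v_i^\top T\bar v_j|\le2\sqrt{\varepsilon\Gamma}+\varepsilon\Gamma\le3\Gamma\sqrt\varepsilon.
\]
Also $E|\bar v_i^\top(\Sigma_{k+1}-\Sigma)\bar v_j|\le\sqrt\varepsilon$. Adding these four terms proves the first bound. For the second, the corresponding terms are at most $\sqrt{2\varepsilon\Gamma}$, $\sqrt{\varepsilon\Gamma}$, $\sqrt{\varepsilon\Gamma}$ and $\sqrt\varepsilon$.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:oracle}]
Let $J=K\min(1,\lambda)^2$. If $\lambda\le1$ then $J=N_0$, and if $1\le\lambda\le K$ then $J=K\ge\sqrt{N_0}$. In both cases $K\ge J\ge\sqrt{N_0}\ge48k$. Thus $K'\ge K/(3k)$, and
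\[
\varepsilon\le\frac{48k}{\sqrt{N_0}}\le1,\qquad\Gamma\le2(29k\bar\rho)^k,\qquad1/\theta\le2\bar\lambda.
\]
Take $\alpha$ and $b^*$ from lemma \ref{lem:approx}. Let $\widetilde b=\sum_j\alpha_j\widehat v_j\in\mathcal B$ and $\Delta=\|\widetilde b-b^*\|_\Sigma$. By \eqref{eq:noise1}, $E\Delta^2\le2\Lambda^2\varepsilon\Gamma$. As $\Loss(b^*)\le\Loss(0)\le1$,
\[
E\Loss(\widetilde b)\le\Loss(b^*)+E[2\Delta+\Delta^2]\le\Loss(b^*)+5\Lambda^2\Gamma\sqrt\varepsilon.
\]
Let $Z$ be the largest absolute difference, over $\mathcal B$, between the criterion in \eqref{eq:estimator} and $b^\top\Sigma b-2b^\top r=\Loss(b)-\Loss(0)$. By \eqref{eq:noise2},
\[
EZ\le8\Gamma\sqrt\varepsilon\,(k^2\Lambda^2+2k\Lambda)\le16k^2\Lambda^2\Gamma\sqrt\varepsilon.
\]
Since $\Loss(\widehat b_k)\le\Loss(\widetilde b)+2Z$, we obtain $E\Loss(\widehat b_k)\le\Loss(b^*)+37k^2\Lambda^2\Gamma\sqrt\varepsilon$. Moreover $E\|\widehat b_k\|^2\le\Lambda^2\sum_jE\|\widehat v_j\|^2\le k\Lambda^2\Gamma/\theta$. Substituting the bounds on $\varepsilon$, $\Gamma$ and $\theta$, and restoring the factor $\kappa$, gives both claims.
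\end{proof}

\section{Proof of the minimax rate (theorem \ref{thm:rate} and corollary \ref{cor:threshold})}\label{app:rate}

The next two lemmas concern the prior \eqref{eq:prior}, in either $\Plin$ or $\Pcat$, and expectations include the prior. Let $\mathcal O$ denote the data, together with any randomization used by the estimator. Fix $s_0\in B_m$. Let $\omega=\sigma_{s_0}$ and $\tau=(\omega\sigma_s)_{s\in B_m}$, so that $\tau$ gives the signs of the last block up to the independent overall sign $\omega$. Define
\[
f=\frac{9\gamma N_0}{d}\,(m\rho)^{1-m},\qquad \zeta=m(m+1)e^{-K/(8m^2)}.
\]
We fix $K_1\ge4$ so that $K^3\zeta\le1/64$ whenever $K\ge K_1$ and $m\le8\log K$.

\begin{lemma}[Information about the last block]\label{lem:info}
Suppose that $\rho\ge1$ or $m=1$. Then
\[
E\big[E[\sigma_s\mid\mathcal O]^2\big]\le2f\quad\text{for every }s\in B_m,\qquad E\big[E[\omega\mid\mathcal O,\tau]^2\big]\le2pf.
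\]
\end{lemma}

\begin{proof}
Form a graph on the vertices $s\in[mp]$ and $(a,j)\in[K]\times[m]$, which carry the signs $\sigma_s$ and $\xi_{aj}$. Join each $s\in B_j$ to every $(a,j)$ and, if $j<m$, to every $(a,j+1)$. The \emph{parity} of an edge is the product of its two signs. A \emph{noisy bit} with input $x\in\{-1,1\}$ and bias $t$ is a $\{-1,1\}$-valued variable with mean $tx$.

\emph{Step 1: reduction to noisy bits.} In $\Pcat$, generate a unit of cell $a$ as follows. Choose the pair $\{2s-1,2s\}$ with probability $2/d$; values outside all pairs carry no information. If $s\in B_j$, toss a fair coin to choose between the inputs $\sigma_s\xi_{aj}$ and $-\sigma_s\xi_{a,j+1}$. The value within the pair is then a noisy bit with that input and bias $\vartheta$, or pure noise if the input is zero. The outcome is a noisy bit with input $\xi_{a1}$ and bias $\sqrt\gamma/(2m)$.

In $\Plin$, for each unit and $s\in B_j$, write $g_s^\top S=(Z-Z')/\sqrt2$. Here $Z\sim\mathcal N(t\sigma_s\xi_{aj},1)$ and $Z'\sim\mathcal N(t\sigma_s\xi_{a,j+1},1)$ are independent, and $t^2=\gamma\kappa/(2mp)$. The other directions of $S$ are pure noise. Now if $Z\sim\mathcal N(tx,1)$ for any $t\ge0$ and $x\in\{-1,1\}$, the law of $|Z|$ does not depend on $x$. Given $|Z|$, the sign of $Z$ is a noisy bit with bias $\tanh(t|Z|)$, and
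\[
E\tanh^2(t|Z|)\le\min\{1,t^2(1+t^2)\}\le2t^2.
\]
Apply this representation to $Z$, to $Z'$ when $j<m$, and to $Y$.

In both models, $\mathcal O$ is thus a function of a variable $W$ that is independent of the signs, and of finitely many noisy bits. The bits are independent given $W$ and the signs. The variable $W$ determines the bias of each bit and which parity or which $\xi_{a1}$ it measures.

\emph{Step 2: comparison with erasures.} We use the strong data processing inequality for the binary symmetric channel, as stated in \citet[Section 2]{polyanskiy2020}: if $Z$ is a noisy bit with input $x$ and bias $t$, and $T\to x\to Z$ is a Markov chain, then $I(T;Z)\le t^2I(T;x)$. The right side is the information in an observation that reveals $x$ with probability $t^2$ and is blank otherwise.

Following their Theorem 3, replace the bits by such observations one at a time. At each replacement, apply the inequality conditionally on $W$, on the other observations, and on $T'$ below. For any functions $T,T'$ of the signs, the chain rule gives
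\begin{equation}\label{eq:compare}
I(T;\mathcal O\mid T')\le I(T;\widetilde{\mathcal O}\mid T'),
\end{equation}
where $\widetilde{\mathcal O}$ consists of $W$ and the new observations.

Call an edge \emph{open} if its parity is revealed, and call $(a,1)$ an \emph{anchor} if $\xi_{a1}$ is revealed. The pattern of revealed observations is independent of the signs. A given unit reveals a given edge of its cell with probability at most $\gamma\kappa/(mp)$. In $\Plin$ these events are independent. In $\Pcat$ they are independent across units, and a unit reveals at most one edge. A union bound over the revealing units shows that any $i$ distinct edges are all open with probability at most $(\gamma\lambda/(mp))^i$. Independently of the edges, each $(a,1)$ is an anchor with probability at most $\min(1,\lambda)$.

\emph{Step 3: counting paths.} We claim that any $s\in B_m$ is joined to an anchor by open edges with probability at most $f$. A self-avoiding path from $s$ to some $(a,1)$ has $i$ vertices of each kind and $2i-1$ edges, for some $i$. It visits every block, so $i\ge m$. There are at most $(2K)^i(2p)^{i-1}$ such paths. Using $mp\ge d/4$ and $16\gamma\le1$, the probability is at most
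\[
\min(1,\lambda)\sum_{i\ge m}(2K)^i(2p)^{i-1}\Big(\frac{\gamma\lambda}{mp}\Big)^{2i-1}
\le\frac{8\gamma N_0}d\sum_{i\ge m}\Big(\frac{\gamma}{m\rho}\Big)^{i-1}.
\]
If $\gamma/\rho\le1/9$, this is at most $f$. Otherwise $\rho<1$, so $m=1$. In that case, if $\lambda\le1$ then $f=9\gamma/\rho>1$. If $\lambda>1$, then $s$ has an open edge with probability at most $K\gamma\lambda/p\le4\gamma N_0/d\le f$. This proves the claim.

\emph{Step 4: symmetry.} Given $W$ and the pattern, reverse the signs of all vertices that are not joined to an anchor. This preserves the prior and every revealed value. Hence $\sigma_s$ is uniform given $\widetilde{\mathcal O}$ unless $s$ is joined to an anchor, and $I(\sigma_s;\widetilde{\mathcal O})\le f\log2$. If no vertex of $B_m$ is joined to an anchor, the same map reverses $\omega$ and fixes $\tau$. Hence $I(\omega;\widetilde{\mathcal O}\mid\tau)\le pf\log2$.

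For a uniform sign $T$, Pinsker's inequality gives $E[E[T\mid Z]^2]\le2I(T;Z)$. The lemma follows from \eqref{eq:compare} and the independence of $\omega$ and $\tau$.
\end{proof}

\begin{lemma}[Bayes risk]\label{lem:bayes}
Suppose that $\rho\ge1$ or $m=1$, and that $\zeta\le1/8$. Let $\widehat b$ be any estimator and $V=E\|\widehat b\|^2$. If either
\[
\text{(a)}\quad pf\le1/8\qquad\text{or}\qquad\text{(b)}\quad mV\max(f,\zeta)\le1/64,
\]
then $E\Loss(\widehat b)\ge\gamma\kappa/(64m^3)$.
\end{lemma}

\begin{proof}
Let $\Omega$ be the event that the empirical second moment matrix of $(1,\xi_{a1},\dots,\xi_{am})$, $a\in[K]$, is at least $\frac12I$. Its diagonal entries equal one, so $\Omega$ holds if all the other entries are at most $1/(2m)$ in absolute value. By Hoeffding's inequality, $\Pr[\Omega^c]\le\zeta$. Define $u_j$ from $\widehat b$ as in section \ref{sec:chain}. On $\Omega$, \eqref{eq:chain} and Cauchy--Schwarz give
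\begin{equation}\label{eq:chainloss}
\Loss(\widehat b)\ge\frac{\gamma\kappa}{8m^2}\sum_{j=1}^m(u_j-u_{j-1})^2\ge\frac{\gamma\kappa}{8m^3}(1-u_m)^2.
\end{equation}

Suppose (a). The variable $u_m$ is $\omega$ times a function of $(\mathcal O,\tau)$. By lemma \ref{lem:info}, $\Pr[u_m>0]\le\frac12+\frac12\sqrt{2pf}\le\frac34$. Thus $\Omega\cap\{u_m\le0\}$ has probability at least $1/8$, and \eqref{eq:chainloss} gives the claim.

Suppose (b). Conditioning on $\mathcal O$, and using Cauchy--Schwarz and lemma \ref{lem:info},
\[
Eu_m=\sqrt{m/p}\sum_{s\in B_m}E\big[E[\sigma_s\mid\mathcal O]\,g_s^\top\widehat b\big]\le\sqrt{2mfV}.
\]
Also $u_m^2\le m\|\widehat b\|^2$. Therefore
\[
E[(1-u_m)\mathbf 1_\Omega]\ge1-\zeta-\sqrt{2mfV}-\sqrt{mV\zeta}\ge\tfrac12.
\]
By Jensen's inequality, $E[(1-u_m)^2\mathbf 1_\Omega]\ge1/4$, and \eqref{eq:chainloss} again gives the claim.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:rate}]
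Let $k_*=\max\{1,\log D/\log(\bar\rho\log D)\}$, so that the stated rate is $\kappa/k_*^3$. As $D\ge16$, we have $\log(\bar\rho\log D)\ge1$ and $k_*\le\log D$.

\emph{Upper bound.} It suffices to treat $\Pall$. Let $c_0$ be a small universal constant. If $c_0k_*<2$, the zero index has risk at most $\kappa\lesssim\kappa/k_*^3$. Otherwise let $k$ be the largest even integer not exceeding $c_0k_*$. Then $\log D\ge2/c_0$. For $c_0$ small enough, it follows that $D=\min(N_0,M\kappa/\bar\lambda)\ge(48k)^2$ and that
\[
k\log(Ck^7\bar\rho)\le c_0k_*(7+\log C)\log(\bar\rho\log D)\le\tfrac18\log D.
\]
By theorem \ref{thm:oracle},
\[
E\Big[\Exc(\widehat b_k)+\frac{\|\widehat b_k\|^2}M\Big]\le\kappa\Big(\frac{80}{k^3}+D^{-1/8}+D^{-7/8}\Big)\lesssim\frac\kappa{k_*^3}.
\]
This argument does not use $\rho\ge1$.

\emph{Lower bound.} It suffices to treat $\Plin$ and $\Pcat$, with $\rho\ge1$. Take $\gamma=2^{-14}$. Take $m=1$ if $D<27$, and $m=1+\lceil2k_*\rceil$ otherwise. Since $N_0\le K^2$, we have $m\le4k_*\le4\log D\le8\log K$, and so $K^3\zeta\le1/64$. If $D\ge27$, then $2m\le8\log D\le D\le d_0\le d$, so the prior is well defined.

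For $D\ge27$ we also have $m\rho\ge\sqrt{\rho\log D}$. This is clear if $\rho\ge\log D$. If $\rho<\log D$, it follows from $m\ge2k_*\ge\log D/\log\log D\ge\sqrt{\log D}$. Consequently $(m\rho)^{m-1}\ge(\rho\log D)^{k_*}\ge D$. For every $D$, then, $(m\rho)^{m-1}\ge D/27$, and
\[
f\le\frac{243\gamma N_0}{dD}\le\frac{N_0}{64\,dD}.
\]
If $d_0\le M\kappa$, then $N_0\le D$, and condition (a) of lemma \ref{lem:bayes} holds.

Suppose instead that $M\kappa<d_0$. Then $M\kappa\le\bar\lambda D$ and $M\kappa\le K^3$. Let $V=E\|\widehat b\|^2$. If $V/M\ge\kappa/m$, the second term of the risk is already large enough. Otherwise $mV\le M\kappa$, so $mV\zeta\le1/64$ and $mVf\le\bar\lambda N_0/(64d)=1/(64\rho)$. Thus condition (b) holds.

In all cases the Bayes risk, and hence the minimax risk, is at least $\gamma\kappa/(64m^3)\gtrsim\kappa/k_*^3$.
\end{proof}

\begin{proof}[Proof of corollary \ref{cor:threshold}]
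We have $\min(d_0,\sqrt{d_0})\le N_0\le d_0$. If $d_0\to\infty$, then $\log D\asymp\log d_0$, and theorem \ref{thm:rate} shows that $\Risk_\infty/\kappa\to0$ exactly when $\log\bar\rho=o(\log d_0)$. If $d_0$ is bounded along a subsequence, apply lemma \ref{lem:bayes}(a) with $m=1$ and $\gamma=\min\{1/16,1/(36N_0)\}$. It gives $\Risk_\infty/\kappa\ge\gamma/64$, which stays away from zero along that subsequence.
\end{proof}

\section{Proof of the sharpness results (theorems \ref{thm:bounded} and \ref{thm:entropy})}

\begin{proof}[Proof of theorem \ref{thm:bounded}]
Take $m=1$ and $\gamma=\min\{1/16,d/(576VN_0)\}$. Then $Vf\le1/64$ and $V\zeta\le K^3\zeta\le1/64$. Lemma \ref{lem:bayes}(b) gives a Bayes risk of at least $\gamma\kappa/64$.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:entropy}]
Use the prior \eqref{eq:prior} in $\Pcat$, with $m=2$ and $\gamma=\min\{1/16,c^2/64\}$. Here $\rho=N^2/n\ge N$, so $pf\le9\gamma/8\le1/8$. By lemma \ref{lem:info}, $E|E[\omega\mid\mathcal O,\tau]|\le1/2$. We can therefore fix a value of $\tau$ for which the laws $Q_+$ and $Q_-$ of the data, given $\tau$ and $\omega=\pm1$, are within $1/2$ in total variation.

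We now thin the prior on the first block by a soft covering argument \citep{wyner1975}. Let $q_{\pm,z}$ be the density of the data given also $(\sigma_s)_{s\in B_1}=z$, relative to the uniform law on $([d]\times\{-1,1\})^N$. Then
\[
q_{\pm,z}\le(1+2\sqrt\gamma)^{2N}\le e^{cN/2}.
\]
Draw $z_1,\dots,z_T$ independently and uniformly, where $T=\lfloor e^{cN}/2\rfloor$. The expected squared $L_2$ distance between $T^{-1}\sum_iq_{\pm,z_i}$ and the density of $Q_\pm$ is at most $e^{cN/2}/T$, which tends to zero. For large $K$, we can thus fix $z_1,\dots,z_T$ so that the two averaged laws are within $5/8$ in total variation.

Let $\mathcal H$ consist of the bridges with signs $z_i$ on $B_1$ and $\pm\tau$ on $B_2$. Then $|\mathcal H|\le2T\le e^{cN}$. Draw $i$, $\omega$ and the $\xi_{aj}$ independently and uniformly. For any estimator, $u_2$ is $\omega$ times a function of $\mathcal O$, so $\Pr[u_2\le0]\ge(1-5/8)/2=3/16$. The event $\Omega$ depends only on the $\xi_{aj}$, and $\Pr[\Omega^c]\le1/16$ for large $K$. By \eqref{eq:chainloss}, the Bayes risk is at least $c'=\gamma/512$.
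\end{proof}

\end{document}
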